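# Sup-norm accuracy bounds in perturbed optimization beyond diagonal dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a smooth strongly convex function of $p$ variables be perturbed by a linear term. Spokoiny (2025) bounds the change of the minimizer in sup-norm when the off-diagonal absolute row sums of the normalized Hessian are at most $\rho<1$. This paper determines what happens for fixed $\rho\ge1$ when the eigenvalues of that matrix are at least a fixed $\lambda\in(0,1)$. For $\rho>1$, the worst-case sup-norm of its inverse is of exact order $p^{\alpha}$, with an explicit $\alpha=\alpha(\rho,\lambda)\in(0,1/2)$. For Gaussian perturbations, and under a sup-norm bound on the third derivative, the worst-case threshold for sup-norm consistency of the minimizer is at effective sample size $\log p$, $\log^2p$, or $p^{\alpha}$, according as $\rho<1$, $\rho=1$, or $\rho>1$. In the last case, the threshold for a linear expansion with vanishing remainder is $p^{2\alpha}$. The lower bounds also hold for the maximum likelihood estimator in a Gaussian–Poisson regression model.

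## 1 Introduction

For a smooth strongly convex function $f$ on $\mathbb R^p$ and a vector $A$, consider two problems:
$$
\upsilon^*=\operatorname*{argmin}_\upsilon f(\upsilon),\qquad 
\upsilon^\circ=\operatorname*{argmin}_\upsilon\{f(\upsilon)+\langle A,\upsilon\rangle\}.
$$
The goal is to bound every coordinate of $\upsilon^\circ-\upsilon^*$ and of the remainder $\upsilon^\circ-\upsilon^*+F^{-1}A$, where $F=\nabla^2f(\upsilon^*)$. Put $D^2=\operatorname{diag}(F)$ and $B=D^{-1}FD^{-1}$. We write $\|\cdot\|_r$ for the $\ell_r$-norm and for the matrix norm it induces. Let $\mathcal B_p(\rho,\lambda)$ be the class of symmetric $p\times p$ matrices with unit diagonal such that
$$
\|B-I\|_\infty=\max_j\sum_{k\ne j}|B_{jk}|\le\rho,\qquad B\ge\lambda I .
$$
The sup-norm theory of Spokoiny (2025, Section 4) requires $\rho<1$. We ask how far this restriction can be relaxed when $B$ remains well conditioned. The question arises in two setups.

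**Setup 1: Deterministic perturbations.** Only a bound $\|D^{-1}A\|_\infty\le z$ is available, as in the study of the bias caused by a separable penalty. If $\tau$ bounds the normalized third derivative of $f$, the admissible size of $\tau z$ has to be found.

**Setup 2: Maximum likelihood estimation.** Here $f$ is the expected negative log-likelihood, $A$ is centered with covariance $F$, and $\upsilon^\circ$ is the MLE. The *effective sample size* is $N=\tau^{-2}$. We speak of *consistency* and of the *Fisher expansion* if, respectively,
$$
N^{-1/2}\|D(\upsilon^\circ-\upsilon^*)\|_\infty\to0,\qquad 
\|D(\upsilon^\circ-\upsilon^*+F^{-1}A)\|_\infty\to0
$$
in probability. Every coordinate of $DF^{-1}A$ has variance at most $1/\lambda$, whatever $\rho$ is. One might therefore expect that a spectral bound can replace diagonal dominance. The results below show that it cannot, and they give the exact cost.

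**Prior works.** For $\rho<1$ and $\tau z\lesssim(1-\rho)^2$, Spokoiny (2025) proves $\|D(\upsilon^\circ-\upsilon^*)\|_\infty\le3z/(1-\rho)$ together with an expansion. In Setup 2, this requires only $N\gtrsim\log p$, in contrast with the polynomial dimension conditions of the Euclidean theory (Portnoy, 1988). Sup-norm results for the Bradley–Terry–Luce model are given by Gao et al. (2023) and, for general graphs, by Han et al. (2026) and Yang and Ma (2026). In that model, the Hessian is a graph Laplacian at every point.

For the matrix problem, $\|B^{-1}\|_\infty\le(1-\rho)^{-1}$ if $\rho<1$; see Varah (1975). At $\rho=1$, a logarithmic bound follows from the Stroock–Varopoulos inequality (Varopoulos, 1985); compare Kelner and Maymounkov (2009). We claim no novelty for these two bounds. Tessera (2009) used the random walk on a regular tree to exhibit a symmetric matrix with bounded row sums that is invertible on $\ell_2$ but not on $\ell_\infty$. Gouëzel et al. (2015) proved a sharp inequality between entropy and spectral radius for which trees are extremal. Our example is a finite, weighted relative of the tree, and our Lemma 2.3 is close in spirit to their convexity argument. To our knowledge, the exponent $\alpha$ and the thresholds below for $\rho\ge1$ are new.

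**Contribution of this paper.**

**(1) The inverse Hessian.** For $\rho>1$, the supremum of $\|B^{-1}\|_\infty$ over $\mathcal B_p(\rho,\lambda)$ is of order $p^\alpha$, with $\alpha$ from (2.1) and no logarithmic loss. For instance, $\alpha(2,1/2)\approx0.181$.

**(2) Deterministic bounds.** Under the smoothness condition $(\mathcal T)$ of Section 3, the admissible size of $\tau z$ is of order $1/\log^2p$ for $\rho=1$ and $p^{-\alpha}$ for $\rho>1$. Both orders are sharp. The example for $\rho=1$ also shows that the order $(1-\rho)^2$ in Spokoiny's condition cannot be improved uniformly in $p$, even for fixed $\lambda$.

**(3) Critical dimension.** Let $A\sim\mathcal N(0,F)$, and let $(\mathcal T)$ hold with radius $\sqrt N$. The worst-case thresholds are as follows.

| | $\rho<1$ | $\rho=1$ | $\rho>1$ |
|---|---|---|---|
| consistency | iff $N\gg\log p$ | holds if $N\ge C\log^2p$, fails if $N\le c\log^2p$ | iff $N\gg p^\alpha$ |
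| Fisher expansion | iff $N\gg\log^2p$ | iff $N\gg\log^2p$ | iff $N\gg p^{2\alpha}$ |

Thus $p^\alpha$ plays the role of the effective dimension when $\rho>1$. For sub-Gaussian noise, the upper bounds hold with a logarithmic loss. The lower bounds concern the minimizer $\upsilon^\circ$, not arbitrary estimators.

**Organization of the paper.** Section 2 solves the matrix problem. Sections 3 and 4 give upper bounds for deterministic and Gaussian perturbations, and Section 5 gives the lower bounds. Each section ends with its proofs. Appendix A states three classical facts that we use.

Throughout, $\rho>0$ and $\lambda\in(0,1)$ are fixed and $p\ge3$. The positive constants $c,C$, and those implied by $\asymp$, depend only on $\rho$ and $\lambda$.

## 2 The inverse Hessian in sup-norm

### 2.1 The critical exponent

For $\rho\ge1$, set $\kappa=(1+\rho)/\lambda$ and $\bar t=\operatorname{arcosh}\frac{\rho}{1-\lambda}$, and define
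$$
\theta=\min_{0<t\le\bar t}\ \frac1t\operatorname{arcosh}\frac{\kappa+\cosh t}{\kappa-1},\qquad 
\alpha=\frac{1-\theta}2,\qquad q=\frac1\alpha .\tag{2.1}
$$
The minimum is attained at some $t_0>0$. At $t=\bar t$, the argument of $\operatorname{arcosh}$ equals $1/(1-\lambda)$, so $0<\theta<1$ for $\rho>1$. For $\rho=1$, we have $\cosh\bar t=\kappa/(\kappa-2)$, which gives $\theta=1$, $t_0=\bar t$, $\alpha=0$, and $q=\infty$. Two quantities enter all the results:
$$
(K,d)=\begin{cases}(1,\,1),&\rho<1,\\ (\log p,\ \log^2p),&\rho=1,\\ (p^\alpha,\ p^\alpha),&\rho>1.\end{cases}
$$

**Theorem 2.1.** *It holds*
$$
\sup_{B\in\mathcal B_p(\rho,\lambda)}\|B^{-1}\|_\infty\asymp K .
$$
*Moreover, every $B\in\mathcal B_p(\rho,\lambda)$ satisfies*
$$
\|B^{-1}\|_r\le\frac{\theta}{2\lambda(1/r-\alpha)}\qquad\text{if }\rho\ge1,\ 2\le r<q,\tag{2.2}
$$
$$
\|B^{-1}x\|_s\le C_s\,p^\alpha\|x\|_\infty\qquad\text{if }\rho>1,\ q<s<\infty,\tag{2.3}
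$$
*where $C_s$ depends only on $\rho,\lambda,s$.*

**Remark 2.1.** For fixed $\lambda$, the exponent $\alpha$ tends to $0$ as $\rho\downarrow1$. As $\rho\to\infty$ it tends to $1/2$, the exponent in the trivial bound $\sqrt p/\lambda$. For $(\rho,\lambda)=(2,1/2)$, the minimum in (2.1) is at $\bar t$, and $\alpha=\frac12(1-\operatorname{arcosh}2/\operatorname{arcosh}4)$.

### 2.2 A layered matrix

Let $\rho\ge1$. Define
$$
\mu=\frac{1+\rho-\lambda}{1+\cosh t_0},\quad \beta=\mu-(1-\lambda),\quad P=\frac\mu2e^{t_0},\quad Q=\frac\mu2e^{-t_0},\quad\gamma=e^{2\alpha t_0}.
$$
Then $\beta\ge0$, with equality exactly when $t_0=\bar t$. The definition of $t_0$ gives
$$
\mu-\beta=1-\lambda,\qquad P+Q=\mu\cosh t_0=\rho-\beta,\qquad \frac P\gamma+Q\gamma=\mu\cosh\theta t_0=1+\beta .\tag{2.4}
$$

Put $\nu_0=2+\beta/(1-\lambda)$ and $\nu_i=\nu_0e^{2t_0i}$. For large $p$, let $n$ be the largest integer with $\nu_0+\dots+\nu_n\le p$. Choose disjoint *layers* $V_0,\dots,V_n\subset\{1,\dots,p\}$ of sizes $p_i=\lfloor\nu_i\rfloor$. Since $\nu_n\asymp p$,
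$$
n\asymp\log p,\qquad p_i\ge c\sqrt p\ \ (i\ge n/2),\qquad \sum_{n/2\le l\le n}\gamma^l\asymp K.\tag{2.5}
$$
The *layered matrix* $B$ is symmetric, has unit diagonal, and has the entries
$$
B_{jk}=\frac{\beta}{p_i-1}\quad(j\ne k\text{ in }V_i),\qquad 
B_{jk}=-\frac{(1-1/n)\,\mu}{2\sqrt{\nu_i\nu_{i+1}}}\quad(j\in V_i,\ k\in V_{i+1}).
$$
All other entries vanish. For a vector $x$, denote by $\bar x_i$ its average over $V_i$.

**Proposition 2.2.** *The layered matrix belongs to $\mathcal B_p(\rho,\lambda)$. If $\rho=1$, then $\|B-I\|_\infty\le1-1/n$. There is $c_0>0$, depending only on $\rho,\lambda$, such that every $x$ with nonnegative entries satisfies*
$$
\overline{(B^{-1}x)}_i\ \ge\ c_0\sum_{l=i}^n\gamma^{\,l-i}\,\bar x_l,\qquad 0\le i\le n.\tag{2.6}
$$

### 2.3 The inverse Hessian. Proofs

**Proof of Proposition 2.2.** Write $(1-1/n)p_i/\nu_i=e^{-\delta_i}$. Then $\delta_i\ge0$ and $\sum_{i\le n}\delta_i\le C$. Put $P_i=Pe^{-\delta_{i+1}}$ and $Q_i=Qe^{-\delta_{i-1}}$, with $P_n=Q_0=0$. A row in $V_i$ has off-diagonal absolute sum
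$$
\beta+P_i+Q_i\le\beta+(1-1/n)(P+Q).
$$
By (2.4), this proves both claims about $\|B-I\|_\infty$.

The matrix acts as the identity outside the layers. A vector supported in $V_i$ with zero sum is an eigenvector with eigenvalue $1-\beta/(p_i-1)\in[\lambda,1]$. On vectors constant on each layer, and in the orthonormal basis $p_i^{-1/2}\mathbf 1_{V_i}$, the matrix is tridiagonal. Its diagonal is $1+\beta$ and its adjacent entries lie in $[-\mu/2,0)$, so its eigenvalues are at least $1+\beta-\mu=\lambda$. Hence $B\ge\lambda I$.

Layer averages satisfy $\overline{Bx}=J\bar x$, where
$$
(Jy)_i=(1+\beta)y_i-P_iy_{i+1}-Q_iy_{i-1}.
$$
The matrix $J$ is similar to the tridiagonal matrix above, and its Neumann series shows that $J^{-1}$ has positive entries.

Let $y$ be column $l$ of $J^{-1}$. Then $y_l\ge1/(1+\beta)$. For $i<l$, write $y_i/y_{i+1}=\gamma e^{-\ell_i}$. With $\omega=Q\gamma^2/P=e^{-2\theta t_0}<1$, the equation $(Jy)_i=0$ and (2.4) give
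$$
e^{\ell_i-\delta_{i+1}}=1+\omega\bigl(1-e^{-\delta_{i-1}-\ell_{i-1}}\bigr),
$$
where the bracket is replaced by $1$ for $i=0$. Thus $0\le\ell_0\le\delta_1+1$ and, by induction,
$$
0\le\ell_i\le\delta_{i+1}+\omega(\delta_{i-1}+\ell_{i-1}).
$$
Summation yields $(1-\omega)\sum_i\ell_i\le1+2\sum_i\delta_i\le C$. Therefore $(J^{-1})_{il}\ge c_0\gamma^{l-i}$ for $i\le l$, and (2.6) follows. ∎

The upper bounds rest on a scalar inequality. Define
$$
b=\frac{\theta\sinh\theta t_0}{\sinh t_0},\qquad a=\cosh\theta t_0-b\cosh t_0 .
$$
For $\rho=1$, this gives $a=0$ and $b=1$.

**Lemma 2.3.** *For $\rho\ge1$, it holds $a(1-\lambda)+b\rho=1$, $0\le a\le1+b$, and*
$$
|\cosh\theta t-a|\le b\cosh t,\qquad t\ge0 .
$$
*If $\rho>1$, then $a>0$. In this case $\cosh\theta t-a=b\cosh t$ only at $t=t_0$, and $a-\cosh\theta t=b\cosh t$ at most at $t=0$.*

*Proof.* Only $\rho>1$ needs an argument. The derivative of $\cosh\theta t$ with respect to $\cosh t$ is $\theta\sinh\theta t/\sinh t$. It is strictly decreasing in $t$, because $x\coth x$ is increasing. So $\cosh\theta t$ is a strictly concave function of $\cosh t$, with tangent $a+b\cosh t$ at $t_0$. Taking $t=0$ gives $a>1-b>0$.

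By (2.1), the function $\frac{\kappa+\cosh t}{\kappa-1}-\cosh\theta t$ is nonnegative on $(0,\bar t\,]$ and vanishes at $t_0$. Its derivative there is $(\frac1{\kappa-1}-b)\sinh t_0$. This derivative is nonpositive, and it is zero unless $t_0=\bar t$, in which case $\beta=0$. Since
$$
a-b-1=\Bigl(\frac1{\kappa-1}-b\Bigr)(1+\cosh t_0),
$$
we obtain $a\le1+b$ and $\beta(a-b)=\beta$. The first relation gives $a-\cosh\theta t\le b\cosh t$, strictly for $t>0$. The second and (2.4) give
$$
a(1-\lambda)+b\rho=\mu(a+b\cosh t_0)-\beta(a-b)=\mu\cosh\theta t_0-\beta=1.\qquad∎
$$

Scalar functions are applied to vectors coordinatewise.

**Lemma 2.4.** *Let $a',b'\ge0$, let $\varphi,w$ be odd, and let $\psi\ge0$ be even. Suppose that for $0\le y\le x\le1$,*
$$
|x\varphi(y)+y\varphi(x)-2a'w(x)w(y)|\le b'\{\psi(x)+\psi(y)\}.\tag{2.7}
$$
*Then, for $B\in\mathcal B_p(\rho,\lambda)$ and $\|u\|_\infty\le1$,*
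$$
\langle Bu,\varphi(u)\rangle\ge\sum_j\bigl\{u_j\varphi(u_j)-a'(1-\lambda)w(u_j)^2-b'\rho\,\psi(u_j)\bigr\}.
$$

*Proof.* By symmetry, (2.7) holds on $[-1,1]^2$. Put $E=I-B$, multiply the expression inside the absolute value at $(u_j,u_k)$ by $E_{jk}/2$, and sum. This yields
$$
\langle Eu,\varphi(u)\rangle\le a'\langle Ew(u),w(u)\rangle+b'\rho\sum_j\psi(u_j).
$$
Now use $E\le(1-\lambda)I$. ∎

At the exponent $q$, pure powers make the right-hand side in Lemma 2.4 vanish. The next lemma recovers a positive term by correcting them at a higher order. This is what avoids a logarithmic loss in Theorem 2.1.

**Lemma 2.5.** *Let $\rho>1$ and $q<s<\infty$. There are $c_s>0$ and an odd function $\varphi$ on $[-1,1]$, depending only on $\rho,\lambda,s$, such that $|\varphi(x)|\le2|x|^{q-1}$ and*
$$
\langle Bu,\varphi(u)\rangle\ge c_s\|u\|_s^s\qquad\text{for all }B\in\mathcal B_p(\rho,\lambda),\ \|u\|_\infty\le1 .
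$$

*Proof.* For $x\in[0,1]$, put $v=\eta x^{s-q}$ and
$$
\varphi(x)=x^{q-1}(1+k_1v),\qquad w(x)=x^{q/2}\Bigl(1+\frac{k_2v}{2a}\Bigr),\qquad\psi(x)=x^q\Bigl(1+\frac{k_3v}b\Bigr).
$$
We first choose $k_1,k_2,k_3$ and then a small $\eta>0$.

Take $a'=a$, $b'=b$, and $y=hx$ with $h\in[0,1]$. After division by $x^q$, (2.7) becomes the pair of inequalities
$$
\Delta_\pm(h)+v\Lambda_\pm(h)+O(v^2)\ge0,\tag{2.8}
$$
where the remainder is uniform in $h$ and
$$
\begin{aligned}
\Delta_\pm(h)&=b(1+h^q)\mp(h+h^{q-1}-2ah^{q/2}),\\
\Lambda_\pm(h)&=k_3(1+h^s)\mp\{k_1(h+h^{s-1})-k_2(h^{q/2}+h^{s-q/2})\}.
\end{aligned}
$$
For $h=e^{-2t/q}$, it holds $\Delta_\pm(h)=2h^{q/2}\{b\cosh t\mp(\cosh\theta t-a)\}$. Also $\Delta_\pm(0)=b>0$. By Lemma 2.3, both functions are nonnegative. Moreover, $\Delta_+$ vanishes only at $h_0=1/\gamma$, and $\Delta_-$ vanishes at most at $1$. By compactness, (2.8) holds for small $\eta$ provided that $\Lambda_+(h_0)>0$ and $\Lambda_-(1)>0$.

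Further, since $a(1-\lambda)+b\rho=1$,
$$
x\varphi(x)-a(1-\lambda)w(x)^2-b\rho\,\psi(x)=x^q\{vL+O(v^2)\},\qquad L=k_1-(1-\lambda)k_2-\rho k_3 .
$$
If $L>0$ and $\eta$ is small, this is at least $\eta Lx^s/2$, and Lemma 2.4 gives the assertion. It remains to make $\Lambda_+(h_0)$, $\Lambda_-(1)$, and $L$ all positive.

Define $\Pi(h)=k_3-k_1h+k_2h^{q/2}$ and $\Pi_0=k_3+k_1-k_2$. By (2.4) and $h_0^{q/2}=e^{-t_0}$,
$$
\Lambda_+(h_0)=\Pi(h_0)+h_0^s\,\Pi(1/h_0),\qquad\Lambda_-(1)=2\Pi_0,
$$
$$
L=-P\,\Pi(h_0)-Q\,\Pi(1/h_0)-\beta\Pi_0 .
$$
The three linear forms $\Pi(h_0),\Pi(1/h_0),\Pi_0$ in $(k_1,k_2,k_3)$ are independent. Indeed, suppose that the first two vanish at a nonzero point. Then $k_1\sinh(2t_0/q)=k_2\sinh t_0$, and we may normalize $k_2=1$. As $q>2$, we get $k_1>1$ and $k_3=k_1h_0-h_0^{q/2}>0$. Hence $\Pi_0>0$.

We may therefore prescribe
$$
\Pi(1/h_0)=-1,\qquad h_0^s<\Pi(h_0)<h_0^q,\qquad\Pi_0>0\text{ small}.
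$$
Since $Q=Ph_0^q$, all three quantities are then positive. ∎

**Proof of Theorem 2.1.** The case $\rho<1$ follows from the Neumann series. Let $\rho\ge1$. The lower bound follows from (2.6) with $x=\mathbf 1$ and from (2.5); for bounded $p$, take $B=I$.

For (2.2), write $1-2/r=\sigma\theta$ with $\sigma\in[0,1)$. Put $a'=1-\sigma+\sigma a$ and $b'=\sigma b$. Convexity of $\cosh$ and Lemma 2.3 give
$$
\cosh\sigma\theta t\le1-\sigma+\sigma\cosh\theta t\le a'+b'\cosh t,\qquad a'-\cosh\sigma\theta t\le\sigma(a-1)\le b'.
$$
With $t=\frac r2\log(x/y)$, this is (2.7) for $\varphi(x)=x^{r-1}$, $w(x)=x^{r/2}$, and $\psi(x)=x^r$. Since $1-a'(1-\lambda)-b'\rho=(1-\sigma)\lambda$, Lemma 2.4 and Hölder's inequality yield $\|Bu\|_r\ge(1-\sigma)\lambda\|u\|_r$. This is (2.2). For $\rho=1$, the choice $r=2\log p$ gives $\|B^{-1}\|_\infty\le p^{1/r}\|B^{-1}\|_r\le C\log p$.

Let $\rho>1$ and $\|u\|_s=1$. By (2.2) with $r=\max(2,q-1)$,
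$$
\|u\|_{q-1}\le p^{\frac1{q-1}-\frac1r}\|u\|_r\le Cp^{\frac1{q-1}}\|Bu\|_\infty .
$$
Lemma 2.5 now gives
$$
c_s\le2\|Bu\|_\infty\|u\|_{q-1}^{q-1}\le Cp\,\|Bu\|_\infty^q .
$$
This proves (2.3), and $\|B^{-1}\|_\infty\le Cp^\alpha$ follows. ∎

## 3 Sup-norm expansions for a linear perturbation

Let $\tilde f(u)=f(\upsilon^*+D^{-1}u)$ and $T(u)=\nabla^3\tilde f(u)$. The vector $T(u)[y,v]$ is obtained by contracting two indices with $y$ and $v$. We use the following condition.

**$(\mathcal T)$** *The function $f$ is three times continuously differentiable, and for $\|u\|_\infty\le R$,*
$$
\|T(u)[y,v]\|_\infty\le\tau\|y\|_\infty\|v\|_\infty,\qquad y,v\in\mathbb R^p .
$$

**Remark 3.1.** Condition $(\mathcal T)$ implies Spokoiny's condition $(\mathcal T^*_\infty)$ on the same box, with $\tau_3=\tau_{12}=\tau_{21}=\tau$. It is slightly stronger, because $(\mathcal T^*_\infty)$ bounds the mixed derivatives of the $j$th gradient coordinate only where $\upsilon_j=\upsilon_j^*$. If those bounds hold on the whole box, then $(\mathcal T)$ holds with $\tau=\tau_3+2\tau_{21}+2\tau_{12}$.

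**Theorem 3.1.** *Let $f$ be strongly convex, let $B\in\mathcal B_p(\rho,\lambda)$, and assume $(\mathcal T)$.*

*(i) If $\|D^{-1}A\|_\infty\le z$, $\tau zd\le c$, and $R\ge CKz$, then*
$$
\|D(\upsilon^\circ-\upsilon^*)\|_\infty\le CKz,\qquad\|D(\upsilon^\circ-\upsilon^*+F^{-1}A)\|_\infty\le C\tau Kd\,z^2 .
$$
*(ii) If $\|DF^{-1}A\|_\infty\le z$, $\tau^2z^2d\le c$, and $R\ge z+C\tau Kz^2$, then*
$$
\|D(\upsilon^\circ-\upsilon^*+F^{-1}A)\|_\infty\le C\tau Kz^2 .
$$

**Remark 3.2.** A Newton–Kantorovich argument in $\ell_\infty$ would require $\tau zK^2\le c$ in (i). For $\rho>1$, the theorem needs only $\tau zK\le c$.

Part (ii) applies to general noise. If the coordinates of $DF^{-1}A$ are uniformly sub-Gaussian, then $z^2$ can be taken of order $\log p$ with high probability. The condition becomes $N\gtrsim d\log p$, and the remainder is of order at most $K\log p/\sqrt N$.

### 3.1 Linear perturbation. Proofs

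Put $\zeta=D^{-1}A$ and $\mathcal E(u)=\nabla\tilde f(u)-Bu$. The point $u=D(\upsilon^\circ-\upsilon^*)$ is the unique solution of
$$
Bu+\mathcal E(u)+\zeta=0 .
$$
For $\|u\|_\infty\le R$, Taylor's formula gives $\mathcal E(u)=\frac12\bar T[u,u]$. Here $\bar T$ is an average of the tensors $T(tu)$, $t\in[0,1]$, so it is symmetric and obeys the bound in $(\mathcal T)$.

For any such tensor, $\bar T[y,\cdot]$ is a symmetric matrix with absolute row sums at most $\tau\|y\|_\infty$. The Schur test yields
$$
\|\bar T[y,v]\|_r\le\tau\|y\|_\infty\|v\|_r,\qquad1\le r\le\infty.\tag{3.1}
$$

If $\rho\le1$, set $s=\infty$. If $\rho>1$, fix $r,s$ with $2\le r<q<s<2r$ and $1/r-1/s\le\alpha/2$.

**Lemma 3.2.** *There is $C_1=C_1(\rho,\lambda)$ such that $\|B^{-1}x\|_s\le C_1K\|x\|_\infty$ for all $x$, and*
$$
\|B^{-1}\mathcal E(\xi+w)\|_s\le C_1\tau\Bigl(K\|\xi\|_\infty^2+\frac dK\|w\|_s^2\Bigr)\qquad\text{if }\|\xi+w\|_\infty\le R .
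$$

*Proof.* The first bound is part of Theorem 2.1. For $\rho\le1$, it implies the second, since $d/K=K$.

Let $\rho>1$, so that $d/K=1$. We first show
$$
\|\bar T[w,w]\|_r\le C\tau\|w\|_s^2 .\tag{3.2}
$$
Assume $\|w\|_s=1$. Split $w=\sum_{l\ge0}w^{(l)}$, where $w^{(l)}$ keeps the entries with modulus in $(2^{-l-1},2^{-l}]$. There are at most $2^{(l+1)s}$ such entries. We have
$$
\bar T[w,w]=\sum_l\bar T\Bigl[w^{(l)}+2\sum_{l'>l}w^{(l')},\ w^{(l)}\Bigr].
$$
By (3.1), the $l$th term has $\ell_r$-norm at most $\tau2^{-2l+(l+1)s/r}$. The sum is bounded by $C\tau$ because $s<2r$. This proves (3.2).

Now expand $\bar T[\xi+w,\xi+w]$. Apply (2.3) to $\bar T[\xi,\xi]$. For the other two terms, use $\|B^{-1}x\|_s\le\|B^{-1}x\|_r\le C\|x\|_r$, then (3.1), (3.2), and $\|w\|_r\le\sqrt K\|w\|_s$. The result is
$$
\|B^{-1}\mathcal E(\xi+w)\|_s\le C\tau\bigl(K\|\xi\|_\infty^2+\sqrt K\|\xi\|_\infty\|w\|_s+\|w\|_s^2\bigr),
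$$
and the middle term is bounded by the sum of the other two. ∎

**Proof of Theorem 3.1.** For (i), consider the ball $\|u\|_s\le2C_1Kz$. On this ball, Lemma 3.2 gives
$$
\|B^{-1}\mathcal E(u)\|_s\le4C_1^3\tau Kd\,z^2\le C_1Kz,
$$
provided that $4C_1^2\tau zd\le1$. So $u\mapsto-B^{-1}\zeta-B^{-1}\mathcal E(u)$ maps the ball into itself. Brouwer's theorem gives a fixed point, which must be $D(\upsilon^\circ-\upsilon^*)$. Both bounds follow.

For (ii), put $\xi=-B^{-1}\zeta=-DF^{-1}A$. If $4C_1^2\tau^2z^2d\le1$, the map $w\mapsto-B^{-1}\mathcal E(\xi+w)$ preserves the ball $\|w\|_s\le2C_1\tau Kz^2$. Its fixed point is the remainder. ∎

## 4 Gaussian perturbations and critical dimension

For Gaussian noise, the logarithmic loss in Remark 3.2 can be removed. The idea is that the mean of the solution itself solves a deterministic perturbed problem, with a perturbation of order $\tau$.

**Theorem 4.1.** *Let $\mathsf x>0$, $z^2=\log p+\mathsf x$, and $N=\tau^{-2}$. Assume the following:*

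- *$f$ is strongly convex and $B\in\mathcal B_p(\rho,\lambda)$;*
- *$A\sim\mathcal N(0,\Sigma)$ with $\Sigma\le F$;*
- *$(\mathcal T)$ holds with $R\ge C(z+K/\sqrt N)$;*
- *$N\ge C(d+z^2)$.*

*Then, with probability at least $1-4e^{-\mathsf x}$,*
$$
\|D(\upsilon^\circ-\upsilon^*)\|_\infty\le C\Bigl(z+\frac K{\sqrt N}\Bigr),\qquad
\|D(\upsilon^\circ-\upsilon^*+F^{-1}A)\|_\infty\le C\,\frac{K+z^2}{\sqrt N}.
$$

### 4.1 Gaussian perturbations. Proofs

Let $X$ be a standard Gaussian vector in $\mathbb R^p$. Lipschitz constants below refer to the Euclidean norm.

**Lemma 4.2.** *Let $U:\mathbb R^p\to\mathbb R^p$ be $C^1$ and $L$-Lipschitz. Let $\Psi\in C^2(\mathbb R^p)$ satisfy $|y^\top\nabla^2\Psi(u)v|\le M\|y\|_\infty\|v\|_\infty$ for all $u,y,v$. Then*
$$
|\mathbb E\Psi(U(X))-\Psi(\mathbb EU(X))|\le ML^2 .
$$

*Proof.* Realize $X$ as $W_1$ for a standard Brownian motion $W$, and put $U_t=\mathbb E[U(W_1)\mid W_t]$. By (A.3), $dU_t=\Gamma_t\,dW_t$, and the rows $\Gamma_{t,j}$ have Euclidean norm at most $L$. As $\nabla\Psi$ grows at most linearly, Itô's formula gives
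$$
\mathbb E\Psi(U_1)-\Psi(U_0)=\frac12\,\mathbb E\int_0^1\sum_{j,k}\partial_{jk}\Psi(U_t)\,\langle\Gamma_{t,j},\Gamma_{t,k}\rangle\,dt .
$$
By Grothendieck's inequality (A.1), the sum is at most $2ML^2$ in absolute value. ∎

**Proof of Theorem 4.1.** Put $L=2\sqrt{1+\rho}/\lambda$ and $R_0=C_2(z+\tau K)$, where $C_2$ is fixed below. Since $K\le d$, we can choose the constants in the theorem, after $C_2$, so that $R\ge2R_0$, $\tau R_0\le\lambda/4$, and $\tau z\le1$.

*Step 1: truncation.* Take an odd $C^2$ function $\chi$ such that $\chi(x)=x$ on $[-R_0,R_0]$ and
$$
|\chi|\le2R_0,\qquad|\chi'|\le1,\qquad|\chi''|\le2/R_0 .
$$
Define $\Phi(u)=Bu+\mathcal E(\chi(u))$. It coincides with $\nabla\tilde f$ on the box $\|u\|_\infty\le R_0$.

By (3.1), on the box of radius $2R_0$, the Jacobian of $\mathcal E$ has norm at most $2\tau R_0\le\lambda/2$ in both $\ell_2$ and $\ell_\infty$. The contraction principle shows that $\Phi$ is a bijection of $\mathbb R^p$. Its inverse is $C^1$ and $(2/\lambda)$-Lipschitz. The chain rule gives, for all $u$ and $j$,
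$$
|y^\top\nabla^2\Phi_j(u)v|\le\Bigl(\tau+2\tau R_0\cdot\frac2{R_0}\Bigr)\|y\|_\infty\|v\|_\infty=5\tau\|y\|_\infty\|v\|_\infty .
$$
Write $\zeta=SX$ with $SS^\top\le B\le(1+\rho)I$. Then $U=\Phi^{-1}(-SX)$ is an $L$-Lipschitz function of $X$.

*Step 2: the mean.* Let $m=\mathbb EU$. Since $\mathbb E\Phi(U)=0$, Lemma 4.2 yields $\|\Phi(m)\|_\infty\le5L^2\tau$.

As $\tau^2d$ is small, Theorem 3.1(i) applies to the deterministic perturbation $-D\Phi(m)$. It provides $u'$ with $\nabla\tilde f(u')=\Phi(m)$ and $\|u'\|_\infty\le C_3\tau K$, where $C_3$ does not depend on $C_2$. Fix $C_2=\max(C_3,\sqrt2L)$. Then $\|u'\|_\infty\le R_0$, so $\Phi(u')=\Phi(m)$. Hence $m=u'$ and
$$
\|m\|_\infty\le C_3\tau K .
$$

*Step 3: fluctuations.* By (A.2) and a union bound, $\|U-m\|_\infty\le\sqrt2Lz$ with probability at least $1-2e^{-\mathsf x}$. On this event, $\|U\|_\infty\le R_0$, and therefore $U=D(\upsilon^\circ-\upsilon^*)$. This proves the first bound.

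The vector $U+B^{-1}\zeta=-B^{-1}\mathcal E(\chi(U))$ has mean $m$. It is a Lipschitz function of $X$ with constant $2\tau R_0L/\lambda$. With probability at least $1-2e^{-\mathsf x}$, its sup-norm is thus at most
$$
C_3\tau K+C\tau R_0z\le C\tau(K+z^2).\qquad∎
$$

## 5 Lower bounds

Let $B\in\mathcal B_p(\rho,\lambda)$, $N\ge1$, $\varepsilon=\lambda/3$, and $M=N(B-\varepsilon I)$. Define
$$
f(\upsilon)=\frac12\upsilon^\top M\upsilon+\varepsilon N\sum_j(e^{\upsilon_j}-\upsilon_j).\tag{5.1}
$$
This function is strongly convex, with $\upsilon^*=0$, $F=NB$, and $D=\sqrt N\,I$. Condition $(\mathcal T)$ holds with $\tau=N^{-1/2}$ and $R=\sqrt N$, that is, on the box $\|\upsilon\|_\infty\le1$.

We consider noise of the form $A=A'+A''$. Here $A'\sim\mathcal N(0,M)$, and $A''$ is independent of $A'$ and has independent centered coordinates with variance $\varepsilon N$. This covers two cases.

- The Gaussian perturbation $A\sim\mathcal N(0,F)$.
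- A regression model with independent observations $Z\sim\mathcal N(M\upsilon,M)$ and $Y_j\sim\mathrm{Poisson}(\varepsilon Ne^{\upsilon_j})$, at the true value $\upsilon^*=0$. Up to a constant, the negative log-likelihood is $f(\upsilon)+\langle A,\upsilon\rangle$ with $A=-Z-(Y-\varepsilon N\mathbf 1)$. So $\upsilon^\circ$ is the MLE.

**Theorem 5.1.** *Let $f$ and $A$ be as above, with $N=N_p\ge1$. The following statements hold with probability tending to one as $p\to\infty$.*

*(a) For $B=I$,*
$$
\|\upsilon^\circ\|_\infty^2\ge c\min\Bigl(1,\frac{\log p}N\Bigr),\qquad\|\upsilon^\circ+F^{-1}A\|_\infty\ge c\min\Bigl(1,\frac{\log p}N\Bigr).
$$
*(b) For $\rho\ge1$ and the layered matrix, $\|\upsilon^\circ+F^{-1}A\|_\infty\ge cK/N$.*

*(c) For $\rho>1$, the layered matrix, and $N=o(p^{2\alpha})$, it holds $\|\upsilon^\circ\|_\infty\ge cp^\alpha/N$.*

*(d) For $\rho=1$, the layered matrix, and $N\le c\log^2p$, it holds $\|\upsilon^\circ\|_\infty>1$.*

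Theorem 4.1 with $\mathsf x=\log p$ and Theorem 5.1 together give the table in the introduction, for $N\ge1$. Note that $R=\sqrt N$ meets the radius requirement of Theorem 4.1 once $N\ge C(d+z^2)$. More precisely, for Gaussian noise and $N\ge C(d+\log p)$, the worst-case size of $\|D(\upsilon^\circ-\upsilon^*+F^{-1}A)\|_\infty$ is of exact order
$$
\frac{K+\log p}{\sqrt N}.
$$

**Remark 5.1.** At $\rho=1$, the transition is abrupt. For $N\ge C\log^2p$, the error $N^{-1/2}\|D(\upsilon^\circ-\upsilon^*)\|_\infty$ is $O(\sqrt{\log p/N})$. For $N\le c\log^2p$, it can exceed one.

The same example shows that Theorem 3.1(i) is sharp.

**Theorem 5.2.** *Let $\rho\ge1$, let $p$ be large, and let $f$ be given by (5.1) with the layered matrix. For $z>0$, take $A=z\sqrt N\,\mathbf 1$. Then $\|D\upsilon^\circ\|_\infty\ge cKz$. Moreover, if $\|D\upsilon^\circ\|_\infty\le1/\tau$, then*
$$
\tau zd\le C,\qquad\|D(\upsilon^\circ+F^{-1}A)\|_\infty\ge c\,\tau Kd\,z^2 .
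$$

**Remark 5.2.** Given $\rho_*<1$ close to one, take the layered matrix for $\rho=1$ with $n=\lfloor1/(1-\rho_*)\rfloor$. It satisfies $\|B-I\|_\infty\le\rho_*$ and $B\ge\lambda I$. If $\tau z$ is a large constant multiple of $(1-\rho_*)^2$, then Theorem 5.2 gives $\|D\upsilon^\circ\|_\infty>1/\tau$. For $\rho_*$ close enough to one, this exceeds $3z/(1-\rho_*)$. So the order $(1-\rho_*)^2$ in Spokoiny's condition is necessary even for uniformly well conditioned Hessians.

### 5.1 Lower bounds. Proofs

Put $g(x)=e^x-1-x\ge0$. This function is monotone on each half-line, and $x^2/3\le g(x)\le x^2$ for $|x|\le1$. With $\xi=-F^{-1}A$, the equation for $\upsilon^\circ$ reads
$$
B\upsilon^\circ+\varepsilon g(\upsilon^\circ)=-A/N,\qquad\text{that is,}\qquad\xi-\upsilon^\circ=\varepsilon B^{-1}g(\upsilon^\circ).\tag{5.2}
$$
For the layered matrix, let $\bar g_l$ be the average of $g(\upsilon^\circ)$ over $V_l$. By (2.6),
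$$
\bar\xi_i-\bar\upsilon^\circ_i\ge\varepsilon c_0\sum_{l=i}^n\gamma^{l-i}\bar g_l .\tag{5.3}
$$
Also,
$$
\bar g_i\ge(\bar\upsilon^\circ_i)^2/3\qquad\text{if }\|\upsilon^\circ\|_\infty\le1.\tag{5.4}
$$
The case $\rho=1$ uses a discrete blow-up argument.

**Lemma 5.3.** *Let $n\ge16$, $c_2>0$, $G_i\ge\sigma>0$, and $S_i=\sum_{l=i}^nG_l$. If $G_i\ge c_2S_i^2$ for $n/2\le i\le n$, then $\sigma n^2\le32/c_2$.*

*Proof.* For $n/2\le i<n$, it holds $1/S_{i+1}-1/S_i=G_i/(S_iS_{i+1})\ge c_2$. Summing up to $l=\lfloor3n/4\rfloor$ gives $1/S_l\ge c_2n/8$. On the other hand, $S_l\ge\sigma n/4$. ∎

**Proof of Theorem 5.1.** (a) The coordinates $A_j$ are independent, and each has a Gaussian summand with variance at least $2N/3$. A shift can only increase the probability that a centered Gaussian variable leaves a symmetric interval. So, with probability tending to one, $|A_j|\ge\sqrt{N\log p}$ for some $j$. By (5.2), either $|\upsilon_j^\circ|>1$ or $2|\upsilon^\circ_j|\ge\sqrt{\log p/N}$. Since $\xi_j-\upsilon_j^\circ=\varepsilon g(\upsilon^\circ_j)$, both claims follow.

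(b) We first show that, with probability tending to one,
$$
\bar g_i\ge c_1/N\qquad\text{for all }n/2\le i\le n.\tag{5.5}
$$
Choose $\lfloor p_i/2\rfloor$ disjoint pairs $(j,k)$ in $V_i$. The differences of the corresponding basis vectors are orthogonal eigenvectors of $B$, with a common eigenvalue $\lambda_i\in[\lambda,1]$. Hence the variables $A_j-A_k$ are independent, and each has a Gaussian summand with variance $2N(\lambda_i-\varepsilon)\ge\lambda N$. Their densities are bounded by $(2\pi\lambda N)^{-1/2}$, so
$$
\mathbb P\bigl(|A_j-A_k|>\tfrac12\sqrt{\lambda N}\bigr)\ge\tfrac12 .
$$
By Hoeffding's inequality and (2.5), this event occurs for at least a quarter of the pairs in every layer $i\ge n/2$, except with probability at most $(n+1)e^{-c\sqrt p}$.

For such a pair, put $x_0=\frac18\sqrt{\lambda/N}$. Equation (5.2) gives
$$
\bigl|\lambda_i(\upsilon_j^\circ-\upsilon_k^\circ)+\varepsilon\{g(\upsilon_j^\circ)-g(\upsilon_k^\circ)\}\bigr|>4x_0 .
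$$
If both coordinates had modulus at most $x_0$, the left-hand side would be at most $3x_0$. Therefore $g(\upsilon_j^\circ)+g(\upsilon_k^\circ)\ge x_0^2/3$, which proves (5.5).

Now (5.3) with $i=0$ and (2.5) yield
$$
\bar\xi_0-\bar\upsilon_0^\circ\ge cK/N.\tag{5.6}
$$
This implies (b).

(c) The covariance of $\xi$ is $F^{-1}$, so $\operatorname{Var}\bar\xi_i\le1/(\lambda Np_i)$. If $N=o(K^2)$, then $\bar\xi_0=o(K/N)$ in probability. The claim follows from (5.6).

(d) Here $\gamma=1$. By Chebyshev's inequality and (2.5),
$$
|\bar\xi_i|\le\frac{\varepsilon c_0c_1}{2N}\qquad\text{for all }i\ge n/2,
$$
except with probability at most $CnN/\sqrt p$, which tends to zero. On this event and (5.5), inequality (5.3) gives $-\bar\upsilon_i^\circ\ge\varepsilon c_0S_i/2$ for $i\ge n/2$, where $S_i=\sum_{l\ge i}\bar g_l$.

Suppose that $\|\upsilon^\circ\|_\infty\le1$. By (5.4), Lemma 5.3 applies with $G_i=\bar g_i$ and $\sigma=c_1/N$. It gives $n^2\le CN$. This contradicts $N\le c\log^2p$ when $c$ is small. ∎

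**Proof of Theorem 5.2.** Put $\sigma=\tau z$. Equation (5.2) reads $-\upsilon^\circ=B^{-1}\{\sigma\mathbf 1+\varepsilon g(\upsilon^\circ)\}$. By (2.6),
$$
-\bar\upsilon_i^\circ\ge c_0\sum_{l=i}^n\gamma^{l-i}(\sigma+\varepsilon\bar g_l).\tag{5.7}
$$
In particular, $-\bar\upsilon_0^\circ\ge cK\sigma$, which is the first claim.

Now let $\|\upsilon^\circ\|_\infty\le1$. If $\rho>1$, the last bound gives $\sigma d\le C$. If $\rho=1$, the same conclusion follows from (5.4), (5.7), and Lemma 5.3 with $G_i=\sigma+\varepsilon\bar g_i$. Finally, (5.3), (5.4), and (5.7) give
$$
\bar\xi_0-\bar\upsilon_0^\circ\ge c\,\sigma^2\sum_{i=0}^n\gamma^i\Bigl(\sum_{l=i}^n\gamma^{l-i}\Bigr)^2\ge c\,\sigma^2Kd .
$$
Indeed, for $\rho>1$ the term $i=0$ is of order $p^{2\alpha}$, and for $\rho=1$ the sum is of order $n^3$. Multiplication by $\sqrt N=1/\tau$ completes the proof. ∎

## Appendix A. Classical tools

**(A.1) Grothendieck's inequality** (see Pisier, 2012). Let a real matrix $H$ satisfy $|y^\top Hv|\le M\|y\|_\infty\|v\|_\infty$ for all $y,v$. Then, for vectors $\Gamma_j$ in a Euclidean space,
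$$
\Bigl|\sum_{j,k}H_{jk}\langle\Gamma_j,\Gamma_k\rangle\Bigr|\le2M\max_j\|\Gamma_j\|_2^2 .
$$

**(A.2) Gaussian concentration** (Boucheron et al., 2013, Theorem 5.6). If $h$ is $L$-Lipschitz and $X$ is standard Gaussian, then
$$
\mathbb P\bigl(|h(X)-\mathbb Eh(X)|>t\bigr)\le2e^{-t^2/(2L^2)} .
$$

**(A.3) Clark–Ocone formula** (Nualart, 2006, Section 1.3). If $U$ is $C^1$ and Lipschitz and $W$ is a standard Brownian motion, then
$$
\mathbb E[U(W_1)\mid W_t]=\mathbb EU(W_1)+\int_0^t\mathbb E[\nabla U(W_1)\mid W_s]\,dW_s,\qquad 0\le t\le1 .
$$
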